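\documentclass[12pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{^{\top}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\bX}{\mathbf X}
\newcommand{\all}{\mathrm{all}}
\DeclareMathOperator*{\avg}{avg}

\title{The Optimal Sample Size for Collapsing Categories\\ with a Convex Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pairwise vector fused LASSO merges categories that share a vector of regression coefficients. We determine how much can be gained by replacing its penalty with any other nonrandom convex function. Consider least squares with $m$ categories, $n$ observations in each, $p$ standard Gaussian predictors ($2\le p\le n$), and Gaussian errors of variance $\sigma^2$. Suppose that every true group has at least $r$ categories, where $r$ is at most a small constant times $m$. The task is to recover the groups exactly and every coefficient vector to within $\delta$, with probability $3/4$, whenever distinct vectors are more than $2\delta$ apart. We prove that, up to absolute constants, a convex penalty doing so exists if and only if
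\[
n\gtrsim(1+\sigma^2/\delta^2)\{p/r+(m/r)^2\log m\}.
\]
The lower bound assumes no symmetry or separability of the penalty. It shows that convexity can cost a factor of order $m^2$ relative to thresholded least squares. The upper bound is attained by a new penalty, which averages nuclear norms over subsets of categories of dyadic sizes. The pairwise penalty needs $(m/r)^2p$ in place of $p/r$, so its dependence on the dimension can be improved, whereas the quadratic dependence on $m/r$ cannot.
\end{abstract}

\section{Introduction}

When the slopes in a regression depend on a categorical predictor, the number of parameters grows with the number of levels, and it is natural to merge levels whose slopes agree. Convex fusion penalties do this in a single optimization \citep{bondell,gertheiss}. \citet{song} proposed the pairwise vector fused LASSO (PVF-LASSO), which penalizes the Euclidean distances between whole coefficient vectors, and studied its category collapsing consistency under an irrepresentable condition. Their analysis is asymptotic in the sample size, and does not track the number $m$ of categories or the dimension $p$. Yet they handle several categorical predictors by passing to a Cartesian product, which makes $m$ large. We therefore ask how many observations per category are needed, and whether another convex penalty would need fewer.

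Earlier theory runs in two directions. The first analyzes a given penalty. Irrepresentable conditions for broad families of regularizers appear in \citet{lee} and \citet{hejny}. With orthogonal designs, the PVF-LASSO is sum-of-norms clustering. For groups of size $r$ and $n$ observations per category, the recovery conditions of \citet{panahi} and \citet{sun} then ask for a separation of order $(m/r)\sigma\sqrt{(p+\log m)/n}$. \citet{dunlap} give distributions on which that method fails. For Gaussian designs, \citet{lili} obtain minimax estimation rates for coordinatewise pairwise fusion, and exact pooling of one majority group.

The second direction gives lower bounds for a whole class of penalties. \citet{zhang} treat coordinate-separable penalties in sparse prediction. \citet{celentano} treat symmetric convex penalties in proportional asymptotics, and \citet{bellec} bounds the bias of seminorm penalties at large signals. These bounds concern estimation or prediction error, and do not give the cost of exact fusion.

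In this paper we find that cost, up to absolute constants, for the class of all nonrandom convex penalties. We work with squared loss, standard Gaussian predictors and $2\le p\le n$, and assume that each true group has at least $r\le c_0m$ members, for a small absolute constant $c_0$. Exact collapsing with estimation error at most $\delta$ is possible uniformly over the parameter exactly when $n$ is at least of order $(1+\sigma^2/\delta^2)D$, where
\begin{equation}\label{eq:D}
D=\frac pr+\Big(\frac mr\Big)^2\log m .
\end{equation}
This has three consequences. First, no convex penalty avoids the term $(m/r)^2\log m$, however small the noise. Second, the factor $(m/r)^2$ need not multiply the dimension, as it does for the PVF-LASSO. Third, when $p\ge m^2(\log m)/r$ and $n\ge CD$, a convex penalty can fuse exactly and have error of order $\sigma\sqrt{p/(rn)}$, the rate of least squares with known groups. A PVF-LASSO that fuses exactly has worst-case error larger by a factor of order at least $m/\sqrt r$.

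For the lower bound, we place the coefficient vectors on a regular polygon and choose the placement that maximizes the penalty. The optimality conditions then confine the score of each movable category to a narrow cone. The use of very large signals to expose a convex penalty follows \citet{bellec}. For the upper bound we use the primal-dual witness method of \citet{wainwright}, the pairwise dual variables of \citet{panahi}, and the nuclear norm subdifferential of \citet{watson}. Spectral penalties for related tasks go back to \citet{argyriou} and \citet{jacob}. To our knowledge, the combination of subset sizes used here is new, as is the dual certificate built along a random chain of subsets.

Our lower bound is a worst-case statement, and it concerns estimators that both fuse and estimate. It does not apply to nonconvex penalties such as that of \citet{stokell}, or to weights computed from the responses, as in the adaptive PVF-LASSO. It shows that some such departure is needed to do better.

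Section~\ref{sec:set} formulates the problem and the main theorem. Section~\ref{sec:low} gives the lower bounds, and Section~\ref{sec:up} constructs the optimal penalty. The proofs are collected in the supplementary material at the end.

\section{Convex penalties for category collapsing}\label{sec:set}

\subsection{The procedure}

For each $u\in[m]=\{1,\dots,m\}$ we observe
\[
Y_u=X_u\beta_{0u}+\epsilon_u,\qquad X_u\in\R^{n\times p},\qquad \epsilon_u\sim N(0,\sigma^2I_n),
\]
where $\sigma>0$ and the errors are independent. Unless stated otherwise, the $X_u$ have independent $N(0,1)$ entries and are independent of each other and of the errors. We assume $2\le p\le n$ throughout. Note that $n$ is the sample size of one category.

We regard $\beta$ as the $m\times p$ matrix with rows $\beta_u\T$, and put $d(\beta,\beta')=\max_u\|\beta_u-\beta'_u\|$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

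A \emph{convex penalty} is any nonrandom convex function $P:\R^{m\times p}\to\R$. It includes its tuning parameter, and may depend on all the parameters of the problem except $\beta_0$. Its estimator $\hat\beta$ is the almost surely unique minimizer of
\begin{equation}\label{eq:obj}
\frac12\sum_{u=1}^m\|Y_u-X_u\beta_u\|^2+P(\beta).
\end{equation}
The PVF-LASSO has $P(\beta)=\lambda\sum_{u<v}\|\beta_u-\beta_v\|$. Let $G(b)$ be the matrix whose rows are the scores $g_u=X_u\T(Y_u-X_ub_u)$. Then $b$ minimizes \eqref{eq:obj} if and only if $G(b)\in\partial P(b)$.

\subsection{Definition of reliable category collapsing}

A \emph{group} is a maximal set of categories on which $\beta_{0u}$ is constant. For an integer $r\ge1$ and $\delta>0$, let $\Theta(r,\delta)$ consist of the $\beta_0$ whose groups all have at least $r$ members and whose distinct rows are more than $2\delta$ apart. Define the event
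\[
\cE=\big\{\hat\beta_u=\hat\beta_v\text{ if and only if }\beta_{0u}=\beta_{0v},\text{ for all }u,v\big\}\cap\big\{d(\hat\beta,\beta_0)\le\delta\big\}.
\]
An estimator, or its penalty, is \emph{$(r,\delta)$-reliable} if $\Pr(\cE)\ge3/4$ for every $\beta_0\in\Theta(r,\delta)$. The first part of $\cE$ is the event in the definition of category collapsing consistency by \citet{song}. The separation $2\delta$ ensures that an estimate within $\delta$ of $\beta_0$ keeps distinct groups apart. We write $\kappa=\min(1,\delta/\sigma)$, so that $\kappa^{-2}\le1+\sigma^2/\delta^2\le2\kappa^{-2}$.

\subsection{The optimal sample size}

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,c,C>0$ such that the following hold whenever $2\le p\le n$, $1\le r\le c_0m$ and $\sigma,\delta>0$, with $D$ as in \eqref{eq:D}.
\begin{enumerate}
\item If some convex penalty is $(r,\delta)$-reliable, then $n\ge c(1+\sigma^2/\delta^2)D$.
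\item If $n\ge C(1+\sigma^2/\delta^2)D$, then the penalty \eqref{eq:pen} below, tuned as in Theorem~\ref{thm:up}, is $(r,\delta)$-reliable.
\end{enumerate}
\end{theorem}

For comparison, fit each category by least squares, link estimates that are at most $\delta$ apart, and average the linked estimates. This procedure achieves $\cE$ whenever all the separate errors are at most $\delta/2$. By standard Gaussian bounds, it is reliable once $n\ge C(1+\sigma^2/\delta^2)(p+\log m)$. For $p=2$, $r=1$ and $\delta=\sigma$, order $\log m$ observations per category therefore suffice, while every convex penalty needs order $m^2\log m$.

\section{Lower bounds}\label{sec:low}

\subsection{The polygon condition}

Fix an integer $q\ge3$ with $qr\le m$, a radius $R>0$, and $\alpha=\pi/q$. For $j$ modulo $q$, define unit vectors in $\R^p$ by
\[
x_j=(\cos2j\alpha,\ \sin2j\alpha,\ 0,\dots,0)\T,\qquad t_j=(-\sin2j\alpha,\ \cos2j\alpha,\ 0,\dots,0)\T .
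\]
Pin $r$ specified categories at each vertex $Rx_j$, and call the other $m-qr$ categories \emph{free}. Let $\mathcal A$ be the finite set of matrices obtained by placing each free category at an arbitrary vertex.

\begin{lemma}\label{lem:poly}
For every convex penalty $P$ there is a $\beta_0\in\mathcal A$ with the following property. Suppose that $d(b,\beta_0)\le\delta$ and $G\in\lambda\,\partial P(b)$ for some $\lambda\ge0$. Then the rows $g_u$ of $G$ satisfy
\[
|t_j\T g_u|\le(\tan\alpha)\,x_j\T g_u+\eta\sum_{v=1}^m\|g_v\|,\qquad \eta=\frac{2\delta}{R\sin2\alpha},
\]
for every free $u$, where $j$ is given by $\beta_{0u}=Rx_j$.
\end{lemma}

For large $R$, Lemma~\ref{lem:poly} says that the planar part of each free score must point outward to within an angle $\pi/q$. It is a necessary condition of irrepresentable type that is common to all convex penalties. The next lemma will show that sampling variation turns the scores by angles of order $n^{-1/2}$.

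\begin{lemma}\label{lem:anti}
Let $n\ge2$, let $O$ be a uniformly distributed orthogonal matrix of order $2n$, and let $J=\mathrm{diag}(I_n,-I_n)$. For unit vectors $a,a'\in\R^{2n}$, put $U=(Oa)\T J(Oa')$. Then
\[
\Pr(|U|>y)\ge c\,e^{-16ny^2}\quad(0\le y\le1/8),\qquad \Pr(|U|>c/\sqrt n)\ge0.45 .
\]
\end{lemma}

\subsection{Establishing the lower bound}

\begin{theorem}\label{thm:low}
There are absolute constants $q_0,c,C>0$ such that the following holds for all integers $q$ with $q_0\le q\le m/(4r)$. For every convex penalty $P$, there is a $\beta_0\in\Theta(r,\delta)$ with exactly $q$ groups at which, for each $\lambda\ge0$, the estimator with penalty $\lambda P$ satisfies
\begin{equation}\label{eq:low}
\Pr(\cE)\le2\exp\big\{-c\,m\exp(-Cn\kappa^2/q^2)\big\}.
\end{equation}
The same holds with $\delta/\sigma$ in place of $\kappa$ if the $X_u$ are any nonrandom matrices with singular values in $[\sqrt n/2,\,2\sqrt n]$. In that case $P$ may depend on the $X_u$.
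\end{theorem}

When $n\kappa^2\le q^2(\log m)/(2C)$, the right side of \eqref{eq:low} is at most $2e^{-c\sqrt m}$. One $\beta_0$ serves for all $\lambda$. A union bound therefore shows that, for large $m$, the failure persists when $\lambda$ is chosen from a fixed grid of at most $e^{c\sqrt m/2}$ values, whether by cross-validation or by an oracle. The second assertion shows that tailoring the penalty to a well-conditioned fixed design cannot remove the requirement $n\gtrsim(\sigma^2/\delta^2)q^2\log m$. The polygon used in the proof is very large relative to $\sigma$ and $\delta$, so the failure is not caused by groups lying close together.

\subsection{The pairwise vector fused LASSO}

The following comparison shows that the upper bound in Theorem~\ref{thm:main} requires a new penalty.

\begin{proposition}\label{prop:pvf}
Let $r\le c_0m$. If the PVF-LASSO with a nonrandom $\lambda\ge0$ is $(r,\delta)$-reliable, then $n\ge c(1+\sigma^2/\delta^2)(m/r)^2p$.
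\end{proposition}

In particular, a reliable PVF-LASSO has $\delta\ge c(m/r)\sigma\sqrt{p/n}$. For large $m/r$ this exceeds the error $\sigma\sqrt{p/n}$ of a category fitted on its own.

\section{Category collapsing by subset nuclear norms}\label{sec:up}

\subsection{The procedure}

Assume $r\le m/2$. Put $s=m/r$, which bounds the number of groups, and let
\[
L=\lfloor\log_2s\rfloor,\qquad \cK=\{2,4,\dots,2^L\}.
\]
For $S\subseteq[m]$, let $N_S(\beta)$ be the nuclear norm of the matrix with rows $\beta_u-|S|^{-1}\sum_{v\in S}\beta_v$, $u\in S$. Writing $\avg_{|S|=k}$ for the average over all $k$-subsets, we define
\begin{equation}\label{eq:pen}
P_\lambda(\beta)=\lambda\sqrt r\,N_{[m]}(\beta)+\lambda m\sum_{k\in\cK}k^{-5/4}\avg_{|S|=k}N_S(\beta).
\end{equation}
Since $N_{\{u,v\}}(\beta)=\|\beta_u-\beta_v\|/\sqrt2$, the term $k=2$ is a PVF-LASSO penalty. That term can absorb noise in all $p$ directions, but only a small amount of it. A term of size $k$ can absorb more, outside a subspace of dimension less than $k$. We will pass the noise down from large subsets to small ones, until only a bounded number of directions is left for the pairs.

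The penalty uses the lower bound $r$ but not the groups. It can have exponentially many terms, although an unbiased random subgradient takes only one singular value decomposition per scale. Our claims about it are statistical, and we do not analyze algorithms.

\subsection{A dual certificate}

In this subsection the data are fixed, $\lambda>0$, and all groups have at least $r$ members. Let $H$ be the $m\times m$ projection that averages within groups. Let $b$ minimize \eqref{eq:obj} with penalty $P_\lambda$, subject to $Hb=b$. Put $G=G(b)$ and $Z=(I-H)G$, and let $Z_S$ consist of the rows of $Z$ indexed by $S$.

\begin{lemma}\label{lem:restricted}
There are $\Gamma_\all\in\partial N_{[m]}(b)$ and $\Gamma_S\in\partial N_S(b)$, for $|S|\in\cK$, such that
\begin{equation}\label{eq:HG}
HG=\lambda\sqrt r\,\Gamma_\all+\lambda m\sum_{k\in\cK}k^{-5/4}\avg_{|S|=k}\Gamma_S .
\end{equation}
For each group $V$, the rows of $\Gamma_\all$ are constant on $V$ and those of $\Gamma_S$ are constant on $S\cap V$. Every row of $HG$ has norm at most $7\lambda$.
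\end{lemma}

Lemma~\ref{lem:restricted} bounds the bias. It remains to absorb the within-group part $Z$ of the score into the subdifferential. Let $\mathcal M_k$ be the convex hull of the $p\times p$ matrices of rank at most $k$ and operator norm at most one.

\begin{lemma}\label{lem:cert}
There are an absolute constant $C_1$ and matrices $M_S\in C_1\mathcal M_{2|S|}$, $|S|\in\cK$, determined by the groups and the subgradients in Lemma~\ref{lem:restricted}, with the following property. If
\begin{equation}\label{eq:cert}
\|Z\|\le\lambda\sqrt r\qquad\text{and}\qquad\|Z_SM_S\|\le\frac{\lambda\sqrt{|S|}}{4s}\quad\text{whenever }|S|\in\cK,
\end{equation}
then $b$ is an unconstrained minimizer of \eqref{eq:obj}.
\end{lemma}

The first condition in \eqref{eq:cert} involves all $p$ directions, but has no factor $s$. The second has the factor $s$, but involves matrices of low effective rank. This is why the two terms of $D$ add.

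\subsection{Establishing the upper bound}

For a group $V$, let $X_V$ and $\epsilon_V$ be its stacked design and errors, and let $\rho_V$ be its stacked residual at $b$. Multiplying $(X_V,\epsilon_V)$ on the left by an orthogonal matrix $O_V$ does not change the restricted objective. Hence it leaves $b$ and $HG$ unchanged, and allows the same subgradients and the same $M_S$. The next lemma describes what it does to $Z$.

\begin{lemma}\label{lem:tail}
Fix data with $\|X_V\|\le2\sqrt{|V|n}$ and $\|\rho_V\|\le3\sigma\sqrt{|V|n}$ for every group $V$. Let $Z$ be computed after applying independent uniform orthogonal matrices $O_V$. There is an absolute constant $C_2$ such that, for $0<x\le2n$, $|S|\le x$, $k\le2x$ and fixed $M\in\mathcal M_k$,
\[
\Pr\big(\|Z_SM\|>C_2\sigma\sqrt{nx}\big)\le e^{-5x}.
\]
\end{lemma}

\begin{theorem}\label{thm:up}
There is an absolute constant $A$ such that the following holds. Let $1\le r\le m/2$, $n\ge\max(p,\,900A^2D)$ and $\lambda=A\sigma\sqrt{nD}$. Suppose that every group of $\beta_0$ has at least $r$ members. Then, with probability at least $1-m^{-2}$, the estimator with penalty \eqref{eq:pen} is constant on each group and satisfies
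\[
d(\hat\beta,\beta_0)\le30A\,\sigma\sqrt{D/n}.
\]
\end{theorem}

Theorem~\ref{thm:up} needs no irrepresentable condition and no separation. Separation enters Theorem~\ref{thm:main} only to keep distinct groups apart.

\appendix
\section{Supplementary material: proofs}

We use the following standard facts.
\begin{itemize}
\item[(F1)] For $N\ge p$, all singular values of an $N\times p$ standard Gaussian matrix are within $\sqrt p+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ \citep{davidson}. A standard Gaussian vector in $\R^N$ has norm above $\sqrt N+t$ with probability at most $e^{-t^2/2}$.
\item[(F2)] Under a symmetric density with convex superlevel sets, a ball of given radius has the largest probability when centered at the origin \citep{anderson}.
\item[(F3)] The unit sphere of $\R^k$ has a $1/4$-net with at most $9^k$ points. The norm of a bilinear form is at most twice its maximum over a pair of such nets \citep[Chapter~4]{vershynin}.
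\item[(F4)] The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable \citep{hoeffding}.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
For $\beta\in\mathcal A$, let $F(\beta)=\min\{P(b'):d(b',\beta)\le\delta\}$, and let $\beta_0$ maximize $F$ over $\mathcal A$. Obtain $\beta'\in\mathcal A$ from $\beta_0$ by moving $u$ to $Rx_{j\pm1}$, and let $b'$ attain $F(\beta')$. Then
\[
P(b')=F(\beta')\le F(\beta_0)\le P(b),
\]
so the subgradient inequality gives $\langle G,b'-b\rangle\le0$. Each row of $b'-b$ is within $2\delta$ of the corresponding row of $\beta'-\beta_0$. Hence
\[
R\,(x_{j\pm1}-x_j)\T g_u\le2\delta\sum_v\|g_v\|.
\]
The claim follows from the identity $x_{j\pm1}-x_j=\sin2\alpha\,\{\pm t_j-(\tan\alpha)x_j\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anti}]
Write $\omega=Oa$ and $Oa'=\omega\cos\theta+\omega'\sin\theta$. Here $\theta$ is fixed and, given $\omega$, the vector $\omega'$ is uniform on the unit sphere of $\omega^\perp$. Thus $U$ is distributed as
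\[
\zeta\cos\theta+\sqrt{1-\zeta^2}\,\zeta'\sin\theta,
\]
where $\zeta=\omega\T J\omega$, and $\zeta'$ is an independent coordinate of a uniform unit vector in $\R^{2n-1}$. Their densities on $[-1,1]$ are proportional to $(1-z^2)^{n/2-1}$ and $(1-z^2)^{n-2}$. Both normalizing constants lie between $c\sqrt n$ and $C\sqrt n$.

If $\cos^2\theta\ge1/2$, the symmetry of $\zeta'$ gives $\Pr(|U|>y)\ge\frac12\Pr(|\zeta|>2y)$. Otherwise, the event $|\zeta|\le1/2$ has probability at least $1/2$, and on it the coefficient of $\zeta'$ exceeds $1/2$ in absolute value. Then (F2) gives $\Pr(|U|>y)\ge\frac12\Pr(|\zeta'|>2y)$.

For $y\le1/8$, the interval $[2y,\,2y+1/(4\sqrt n)]$ lies in $[0,1/2]$. On it both densities are at least $c\sqrt n\,e^{-2nz^2}\ge c\sqrt n\,e^{-16ny^2-1/4}$. This proves the first claim. The second follows because both densities are at most $C\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
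\emph{Step 1: reduction to pairs.} On $\cE$, the scores at $\hat\beta$ satisfy
\[
\sum_v\|g_v\|\le Q:=\sum_v\big(\delta\|X_v\|^2+\|X_v\|\,\|\epsilon_v\|\big).
\]
The law of $Q$ does not involve $\beta_0$ or $P$. Choose $R$ so large that $\mathcal A\subseteq\Theta(r,\delta)$ and
\[
\Pr(2\eta Q>\sigma\sqrt n\tan\alpha)\le e^{-m},
\]
and take $\beta_0$ from Lemma~\ref{lem:poly}.

Pair off the free categories at each vertex. There are at least $3m/4$ free categories, and at most $q\le m/4$ remain unpaired. We thus get $K\ge m/4$ disjoint pairs. Let $\tilde b$ minimize the objective subject to equality within each of these pairs. From now on, scores are evaluated at $\tilde b$.

On $\cE$ we have $\hat\beta=\tilde b$. Adding the inequalities of Lemma~\ref{lem:poly} for the two members of a pair, we get $\Pr(\cE)\le\Pr(\mathcal F)+e^{-m}$. Here $\mathcal F$ is the event that $d(\tilde b,\beta_0)\le\delta$ and that every pair $\{u,v\}$ satisfies
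\begin{equation}\label{eq:pair}
|t\T(g_u-g_v)|\le\tan\alpha\,\big\{|x\T(g_u+g_v)|+\sigma\sqrt n\big\},
\end{equation}
where $x$ and $t$ are the vectors $x_j$ and $t_j$ of its vertex.

\emph{Step 2: Gaussian designs.} For one pair, let $\bX\in\R^{2n\times p}$ and $\epsilon$ be the stacked design and errors. Its residual is $\rho=\epsilon+\bX(\beta_{0u}-\tilde b_u)$, and
\[
g_u+g_v=\bX\T\rho,\qquad g_u-g_v=\bX\T J\rho .
\]
For a constant $B\ge1$, call the pair \emph{regular} if
\begin{gather*}
\|\bX t\|\ge\sqrt n/B,\qquad\|\bX x\|\le B\sqrt n,\qquad\|\bX\T\bX x\|\le Bn,\\
|x\T\bX\T\epsilon|\le B\sigma\sqrt n,\qquad\mathrm{dist}(\epsilon,\mathrm{range}\,\bX)\ge\sigma\sqrt n/B .
\end{gather*}
We have $\E\|\bX\T\bX x\|^2=2n(2n+p+1)\le8n^2$. The squared distance is $\sigma^2\chi^2_{2n-p}$, with $2n-p\ge n$. So, for an absolute $B$, the pairs are regular independently, each with probability at least $1/2$.

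Suppose that the pair is regular and $d(\tilde b,\beta_0)\le\delta$. Then $\|\bX t\|\,\|\rho\|\ge\sigma n/B^2$ and
\[
|x\T\bX\T\rho|\le\min\big\{B\sqrt n\,\|\rho\|,\ B\sigma\sqrt n+Bn\delta\big\}.
\]
Therefore the right side of \eqref{eq:pair} is at most $y\|\bX t\|\,\|\rho\|$, where
\[
y=2B^3(\kappa+n^{-1/2})\tan\alpha .
\]
For $q_0$ large we have $y\le1/8$ and $16ny^2\le C(n\kappa^2+1)/q^2$.

Now replace $(\bX,\epsilon)$ by $(O\bX,O\epsilon)$, using independent uniform orthogonal matrices for the $K$ pairs. This preserves the law of the data. It leaves $\tilde b$ and the right side of \eqref{eq:pair} unchanged, and turns the left side into $|(O\bX t)\T J(O\rho)|$. Condition on the original data, with $d(\tilde b,\beta_0)\le\delta$. By Lemma~\ref{lem:anti}, the regular pairs violate \eqref{eq:pair} independently, each with probability at least $\pi_0=c\exp(-Cn\kappa^2/q^2)$. Averaging over the original data gives
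\[
\Pr(\mathcal F)\le(1-\pi_0/2)^K\le e^{-\pi_0m/8},
\]
which proves \eqref{eq:low}.

\emph{Step 3: fixed designs.} Put $\Sigma_u=X_u\T X_u$ and $\xi_u=X_u\T\epsilon_u$. Condition on $\xi_u+\xi_v$ for every pair, and on the responses of all categories outside the pairs. This determines $\tilde b$. The variables $t\T(g_u-g_v)$ are then independent Gaussians, with variances
\[
4\sigma^2\,t\T(\Sigma_u^{-1}+\Sigma_v^{-1})^{-1}t\ge\sigma^2n/2 .
\]
Now call a pair regular if $|x\T(\xi_u+\xi_v)|\le4\sigma\sqrt n$. These events are independent, and each has probability at least $1/2$ by Chebyshev's inequality. For a regular pair, when $d(\tilde b,\beta_0)\le\delta$, the right side of \eqref{eq:pair} is at most $(8n\delta+5\sigma\sqrt n)\tan\alpha$. By (F2) and the Gaussian tail lower bound, the pair violates \eqref{eq:pair} with conditional probability at least $c\exp\{-Cn\delta^2/(\sigma^2q^2)\}$. We conclude as in Step 2.
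\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pvf}]
Let $r'=\max(r,2)$, which is at most $m/4$ for small $c_0$. Take $\beta_0\in\Theta(r,\delta)$ with two groups, one of which is $[r']$. On $\cE$, the optimality conditions give a unit vector $w$ such that $\|g_u-\lambda(m-r')w\|\le\lambda r'$ for $u\le r'$. Hence $\|g_1-g_2\|\le2\lambda r'$ and $\|g_1+g_2\|\ge\lambda m$, so that
\begin{equation}\label{eq:pvf}
\|g_1-g_2\|\le(4r/m)\,\|g_1+g_2\| .
\end{equation}
Define $\tilde b,\bX,\epsilon,\rho$ as in the previous proof, for the single pair $\{1,2\}$. With probability at least $0.9$,
\[
\|\bX\|_F^2\ge cnp,\quad\|\bX\|\le C\sqrt n,\quad\|\bX\T\epsilon\|\le C\sigma\sqrt{np},\quad\mathrm{dist}(\epsilon,\mathrm{range}\,\bX)\ge c\sigma\sqrt n .
\]
Fix such data. If $d(\tilde b,\beta_0)>\delta$, then $\cE$ fails after any rotation of the pair. Otherwise $\|g_1+g_2\|\le C(\kappa\sqrt n+\sqrt p)\|\rho\|$, and this bound is unchanged by rotation.

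Apply a uniform rotation, and let $\bX_i$ be the $i$th column of $\bX$. By Lemma~\ref{lem:anti}, coordinate $i$ of $g_1-g_2$ exceeds $c\|\bX_i\|\|\rho\|/\sqrt n$ in absolute value with probability at least $0.45$. The share of $\|\bX\|_F^2$ carried by such columns has mean at least $0.45$, so it is at least $0.1$ with probability above $1/3$. In that case $\|g_1-g_2\|\ge c\sqrt p\,\|\rho\|$.

By \eqref{eq:pvf}, $\cE$ therefore fails with probability at least $0.3$ unless $\sqrt p\le C(r/m)(\kappa\sqrt n+\sqrt p)$. For small $c_0$, this inequality implies $n\kappa^2\ge c(m/r)^2p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:restricted}]
Let $\mathcal C_S$ be the set of $m\times p$ matrices with zero rows outside $S$, zero column sums, and operator norm at most one. By duality of the nuclear and operator norms, $N_S$ is the support function of $\mathcal C_S$. Thus
\begin{equation}\label{eq:sub}
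\partial N_S(b)=\{\Gamma\in\mathcal C_S:\langle\Gamma,b\rangle=N_S(b)\}.
\end{equation}
Restricted optimality gives $\Gamma\in\partial P_\lambda(b)$ with $HG=H\Gamma$. By the sum rule, $\Gamma$ has the form of the right side of \eqref{eq:HG}.

Let $\pi$ range over the permutations that map each group to itself, acting on rows. Since $\pi b=b$, we have $\pi^{-1}\Gamma_{\pi S}\in\partial N_S(b)$. Replace $\Gamma_S$ by the average of $\pi^{-1}\Gamma_{\pi S}$ over $\pi$, and do the same for $\Gamma_\all$. This replaces $\Gamma$ by $H\Gamma=HG$, which proves \eqref{eq:HG}. The new $\Gamma_S$ is invariant under transpositions within $S\cap V$, so its rows are constant there. The same applies to $\Gamma_\all$ and $V$.

Each row of $\Gamma_\all$ occurs at least $r$ times, so it has norm at most $r^{-1/2}$. Each row of $\Gamma_S$ has norm at most one, and a given category lies in a fraction $k/m$ of the $k$-subsets. The rows of $HG$ therefore have norm at most $\lambda(1+\sum_{\ell\ge1}2^{-\ell/4})\le7\lambda$.
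\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
\emph{Step 1: admissible perturbations.} Let $\Pi_S$ and $\Pi_\all$ be the orthogonal projections of $\R^p$ onto the row spaces of $\Gamma_S$ and $\Gamma_\all$. Their ranks are at most $|S|$ and $s$. If $S$ is a pair inside a group, its two rows in $\Gamma_S$ are equal and sum to zero, so $\Pi_S=0$. With $e_u$ the standard basis of $\R^m$, put
\[
K_V(S)=\frac1{|V|}\sum_{u<v,\ u,v\in S\cap V}(e_u-e_v)(e_u-e_v)\T .
\]
Then $\|K_V(S)\|\le|S\cap V|/|V|$ and $\sum_VK_V([m])=I-H$.

Let $K$ be a sum of $K_V(S)$ over some of the groups, and let $W=KW'(I-\Pi_S)$ for any $m\times p$ matrix $W'$. We claim that
\begin{equation}\label{eq:adm}
\|W\|\le1\quad\Longrightarrow\quad\Gamma_S+W\in\partial N_S(b).
\end{equation}
Indeed, $W$ has zero rows outside $S$ and zero column sums, and $\langle W,b\rangle=0$ because $Kb=0$. Also $K\Gamma_S=0$, so $W$ and $\Gamma_S$ have orthogonal column spaces as well as orthogonal row spaces. Hence $\|\Gamma_S+W\|=\max(\|\Gamma_S\|,\|W\|)\le1$, and \eqref{eq:sub} applies. The same argument covers $\Gamma_\all$.

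\emph{Step 2: a random chain.} Order $[m]$ uniformly at random, and let $S_\ell$ be the set of the first $2^\ell$ categories, for $1\le\ell\le L$. Expectations in this proof refer to this ordering only. Define
\[
T_L=\Pi_\all,\qquad T_{\ell-1}=T_\ell\,\Pi_{S_\ell}\quad(2\le\ell\le L).
\]
Each $T_\ell$ has norm at most one and rank at most $2^{\ell+1}$; for $\ell=L$ this uses $s<2^{L+1}$. Moreover, $T_\ell$ depends only on $S_{\ell+1},\dots,S_L$. Telescoping gives
\[
I_p=(I-\Pi_\all)+\sum_{\ell=2}^LT_\ell(I-\Pi_{S_\ell})+T_1 .
\]
Since $Z=(I-H)Z=\binom m2\sum_V\E[K_V(S_1)]\,Z$, it follows that
\begin{equation}\label{eq:tel}
Z=Z(I-\Pi_\all)+\binom m2\sum_V\E\Big[K_V(S_1)\,Z\Big\{T_1+\sum_{\ell=2}^LT_\ell(I-\Pi_{S_\ell})\Big\}\Big].
\end{equation}

\emph{Step 3: crowded groups.} Say that $V$ is \emph{crowded} in a $k$-subset $S$ if $|S\cap V|>2k^{1/4}|V|/r$. This never happens for $k=2$. Let $K_S$ be the sum of $K_V(S)$ over the groups not crowded in $S$. These summands act on disjoint coordinates, so
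\begin{equation}\label{eq:K}
\|K_S\|\le2k^{1/4}/r .
\end{equation}
Condition on $S_1=S$ for a pair $S\subseteq V$. Put $k=2^\ell\le s$ and $\mu=|V|/r\ge1$. Then $|S_\ell\cap V|-2$ is hypergeometric, with mean at most $k|V|/m\le\mu$. By (F4),
\[
\E\big[e^{|S_\ell\cap V|/\mu}\mid S_1=S\big]\le e^{2}\exp\{\mu(e^{1/\mu}-1)\}\le e^4 .
\]
So $V$ is crowded in $S_\ell$ with conditional probability at most $\exp(4-2k^{1/4})$.

\emph{Step 4: the matrices $M_S$.} For $|S|=2^\ell$ with $\ell\ge2$, set $M_S=\E[T_\ell\mid S_\ell=S]$, which lies in $\mathcal M_{2|S|}$. For a pair $S$ inside a group $V$, set
\[
M_S=\E\Big[T_1+\sum_{\ell=2}^L\mathbf 1\{V\text{ is crowded in }S_\ell\}\,T_\ell(I-\Pi_{S_\ell})\ \Big|\ S_1=S\Big].
\]
For all other pairs, set $M_S=0$. By Step 3, the nuclear norm of $M_S$ for a pair is at most
\[
C_1:=4+\sum_{\ell\ge2}2^{\ell+1}\exp(4-2\cdot2^{\ell/4})<\infty .
\]
The singular value decomposition then gives $M_S\in C_1\mathcal M_1$ for pairs.

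Split each term indexed by $(V,\ell)$ in \eqref{eq:tel} according to whether $V$ is crowded in $S_\ell$. The crowded parts, together with $T_1$, contribute $\binom m2\avg_{|S|=2}K_SZM_S$. We may multiply each summand on the right by $I-\Pi_S$, since for a pair either $K_S=0$ or $\Pi_S=0$. For the uncrowded parts, note that given $S_\ell,\dots,S_L$, the set $S_1$ is a uniform pair in $S_\ell$. Hence
\[
\E[K_V(S_1)\mid S_\ell,\dots,S_L]=K_V(S_\ell)\Big/\binom{2^\ell}2 .
\]
We arrive at the identity
\begin{equation}\label{eq:Z}
Z=Z(I-\Pi_\all)+\sum_{k\in\cK}\frac{m(m-1)}{k(k-1)}\avg_{|S|=k}K_SZM_S(I-\Pi_S).
\end{equation}

\emph{Step 5: the certificate.} For $|S|=k\in\cK$, define
\[
W_\all=\frac{(I-H)Z(I-\Pi_\all)}{\lambda\sqrt r},\qquad W_S=\frac{(m-1)k^{1/4}}{\lambda(k-1)}\,K_SZM_S(I-\Pi_S).
\]
By \eqref{eq:K} and \eqref{eq:cert}, $\|W_\all\|\le1$ and $\|W_S\|\le4s\|Z_SM_S\|/(\lambda\sqrt k)\le1$. Adding \eqref{eq:HG} and \eqref{eq:Z} gives
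\[
G=\lambda\sqrt r\,(\Gamma_\all+W_\all)+\lambda m\sum_{k\in\cK}k^{-5/4}\avg_{|S|=k}(\Gamma_S+W_S).
\]
By \eqref{eq:adm}, this lies in $\partial P_\lambda(b)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Fix unit vectors $a\in\R^m$ and $v\in\R^p$, and put $\tilde a=(I-H)a$. Let $\Delta_V$ be block diagonal with blocks $\tilde a_uI_n$, $u\in V$. Then
\[
a\T Zv=\sum_V(O_VX_Vv)\T\Delta_V(O_V\rho_V),
\]
where $\mathrm{tr}\,\Delta_V=0$, $\|\Delta_V\|\le1$ and $\sum_V\|\Delta_V\|_F^2\le n$.

Fix a group, drop its subscript, and put $N=|V|n$. For unit vectors $y,z\in\R^N$, polarization writes $(Oy)\T\Delta(Oz)$ as a convex combination of $\omega_+\T\Delta\omega_+$ and $-\omega_-\T\Delta\omega_-$. The weights are $\|y\pm z\|^2/4$, and each of $\omega_\pm$ is a uniform unit vector. If $\zeta$ is standard Gaussian in $\R^N$ with direction $\omega$, then $\omega\T\Delta\omega=\E[\zeta\T\Delta\zeta/N\mid\omega]$. Two applications of Jensen's inequality give, for $|\tau|\le N/4$,
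\[
\E e^{\tau(Oy)\T\Delta(Oz)}\le\max_\pm\E e^{\pm\tau\zeta\T\Delta\zeta/N}\le\exp\big(2\tau^2\|\Delta\|_F^2/N^2\big).
\]
The last step uses $\mathrm{tr}\,\Delta=0$ and the bound $\E e^{h(\zeta_1^2-1)}\le e^{2h^2}$ for $|h|\le1/4$. Since $\|X_Vv\|\,\|\rho_V\|\le6\sigma N$, independence across groups yields
\[
\E e^{t\,a\T Zv}\le\exp(72t^2\sigma^2n),\qquad0\le t\le1/(24\sigma).
\]

Suppose that $M$ has norm at most one and rank at most $2x$. Apply (F3) to the unit spheres of $\R^S$ and of the range of $M$ to obtain
\[
\E e^{t\|Z_SM\|/2}\le9^{3x}\exp(72t^2\sigma^2n).
\]
The left side is convex in $M$, so the bound extends to $\mathcal M_k$. Markov's inequality with $t=\sqrt{x/n}/(48\sigma)$ proves the lemma with $C_2=1152$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Note that $\lambda/n\le\sigma/30$, $rD\ge p+m$ and $n\ge D\ge s\log m$. Consider the event that every group $V$, with $N=|V|n$, satisfies the following:
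\begin{itemize}
\item the singular values of $X_V$ lie in $[\sqrt N/2,\,2\sqrt N]$;
\item $\|\epsilon_V\|\le2\sigma\sqrt N$;
\item the projection of $\epsilon_V$ on the range of $X_V$ has norm at most $A\sigma\sqrt{rD}$.
\end{itemize}
We have $N\ge rn\ge900A^2(p+m)$. By (F1) and a union bound, the event fails with probability at most $m^{-4}$ when $A$ is large. Fix data in this event.

By Lemma~\ref{lem:restricted}, $\|X_V\T\rho_V\|\le7\lambda|V|$. For $u\in V$,
\[
b_u-\beta_{0u}=(X_V\T X_V)^{-1}X_V\T(\epsilon_V-\rho_V),
\]
and therefore
\[
\|b_u-\beta_{0u}\|\le\frac{2A\sigma\sqrt{rD}}{\sqrt N}+\frac{28\lambda|V|}{N}\le\frac{30\lambda}n=30A\sigma\sqrt{D/n}.
\]
The components of $\rho_V$ and $\epsilon_V$ orthogonal to the range of $X_V$ agree. Hence
\[
\|\rho_V\|\le\|\epsilon_V\|+14\lambda|V|/\sqrt N\le3\sigma\sqrt N,
\]
and Lemma~\ref{lem:tail} applies. Rotate the groups by independent uniform $O_V$, keeping $b$ and the $M_S$ fixed. We check the two conditions in \eqref{eq:cert}.

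For $|S|=k\in\cK$, take $x=2k\log m$, which lies between $k$ and $2n$. Outside an event of probability at most $\sum_{k\ge2}m^km^{-10k}\le m^{-4}$, all these sets satisfy
\[
\|Z_SM_S\|\le C_1C_2\,\sigma\sqrt{2nk\log m}.
\]
Since $\lambda\ge A\sigma s\sqrt{n\log m}$, this is at most $\lambda\sqrt k/(4s)$ once $A\ge6C_1C_2$.

Next put $\nu=\min(m,n)\ge\log m$, and split $[m]$ into $\lceil m/\nu\rceil$ sets of size at most $\nu$. Apply Lemma~\ref{lem:tail} to each of them, with $M=I_p$ and $x=p+\nu\le2n$. Outside an event of probability at most $m^{-4}$,
\[
\|Z\|^2\le\lceil m/\nu\rceil\,C_2^2\sigma^2n(p+\nu)\le4C_2^2\sigma^2n(p+m)\le\lambda^2r,
\]
provided $A\ge2C_2$. Here the middle inequality follows by treating $m\le n$ and $m>n$ separately, using $p\le n$.

By Lemma~\ref{lem:cert}, the estimator computed from the rotated data equals $b$ outside these two events. The rotated data have the same law as the original data. So the conclusion fails with probability at most $3m^{-4}\le m^{-2}$.
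\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part 2 follows from Theorem~\ref{thm:up} with $C=900A^2$, because rows that are more than $2\delta$ apart cannot have a common estimate within $\delta$ of both.

For part 1, apply Theorem~\ref{thm:low} with $q=\lfloor m/(4r)\rfloor$. If $c_0$ is small, then $q\ge\max\{q_0,\,m/(8r)\}$, and $m\ge1/c_0$ is large. Reliability and \eqref{eq:low} then force
\[
n\kappa^2\ge c(m/r)^2\log m .
\]
It remains to show that $n\kappa^2\ge cp/r$. As $n\ge p$, it suffices to prove $n\delta^2/\sigma^2\ge cp/r$. This holds for any reliable estimator, by the usual Bayesian argument.

Let the first $r$ rows of $\beta_0$ equal $\gamma\sim N(0,\tau^2I_p)$, and let the other rows be zero. Then $\Pr\{\beta_0\in\Theta(r,\delta)\}\to1$ as $\tau\to\infty$. Let $\bX$ be the stacked $rn\times p$ design of the first $r$ categories. The posterior of $\gamma$ is Gaussian, with covariance $\sigma^2(\bX\T\bX+\sigma^2\tau^{-2}I)^{-1}$. Applying (F2) and letting $\tau\to\infty$ gives
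\[
3/4\le\Pr\big(\sigma\|\zeta\|\le\delta\|\bX\|\big),
\]
where $\zeta\sim N(0,I_p)$ is independent of $\bX$. With probability at least $1/2$ we have both $\|\zeta\|\ge c\sqrt p$ and $\|\bX\|\le C\sqrt{rn}$. Hence $\delta\ge c\sigma\sqrt{p/(rn)}$.
\end{proof}

\end{document}
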